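# Stability of interpolating splines on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyharmonic Lagrange functions on graphs decay exponentially, and they have been expected to form stable bases, as they do on manifolds. We determine when this is so. Fix an integer power $\alpha\ge2$ of the Laplacian and a family of graphs of bounded degree. The Lebesgue constants stay bounded, for all comparable edge weights and all data sets of bounded fill distance, if and only if the family has subexponential growth. Instability does not require special weights. For each real $\alpha>1$, every unweighted expander of bounded degree has a data set of bounded fill distance whose Lebesgue constant is at least a power of the number of vertices. On unweighted regular graphs of degree at least three and growing girth, biharmonic interpolation is unstable for all sufficiently separated sets of bounded fill distance. In contrast, we construct a positive combination of polyharmonic kernels, scaled by the hitting time of the data set, whose Lebesgue constant is at most $2$ on every finite connected weighted graph. It approximates to any prescribed order in the hitting time. For each finite order it has local Lagrange functions with an explicit footprint radius.

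## 1 Introduction

Data on a network, or on a nearest neighbor graph built from a point cloud, are often extended from the known vertices by minimizing an energy $\langle u,L^\alpha u\rangle$, where $L$ is the graph Laplacian. The case $\alpha=1$ is harmonic interpolation [16]. Higher powers give smoother interpolants [10, 12]. Our purpose is to decide when these interpolants depend stably on the data, and to supply a replacement when they do not.

On compact manifolds without boundary, exponential decay of Lagrange functions at quasi-uniform points leads to bounded Lebesgue constants, $L_p$ stability and efficient local bases [4, 7, 8]. Ward, Narcowich and Ward [15] proved exponential decay on graphs for $\alpha=2$, under a zeros assumption. They expected the rest of the theory to follow, raised the question of $\ell_p$ stability, and conjectured that local Lagrange functions approximate the full ones. Fuselier and Ward [5] proved such an approximation for a compactly supported variant when no two unknown vertices are adjacent. Fuselier, Ward and Zhao [6] bounded the Lebesgue constant by $3$ for $\alpha=2$ and a single unknown vertex.

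We show that on graphs decay does not imply stability, even when degrees, weights and fill distance are bounded. There are three results of this kind.

* For integers $\alpha\ge2$, volume growth determines the worst $\ell_p$ stability constant over comparable weights and data sets of bounded fill distance (Theorem 3.2). For $p\ne2$, stability for all such choices is equivalent to subexponential growth.
* For real $\alpha>1$, every expander of bounded degree, with any given comparable weights, has a data set of bounded fill distance with Lebesgue constant at least $cN^\gamma$ (Theorem 3.4). Here $N$ is the number of vertices. The range of $\alpha$ is sharp.
* On locally tree-like regular graphs, biharmonic interpolation is unstable for *every* sufficiently separated data set of bounded fill distance (Theorem 3.6). These are the quasi-uniform sets of the continuous theory.

Our positive result is that a change of kernel restores stability on all graphs. For every order $m$, an explicit positive combination of the first $m$ polyharmonic kernels has Lebesgue constant at most $2$ and error at most $C_m\tau^m\|L^mf\|_p$ (Theorem 2.2). Here $\tau$ is the largest expected time for the random walk to reach the data. Local Lagrange functions of radius $(6^m\tau+1)\log(8/\epsilon)$ reproduce the interpolation operator to within $\epsilon$ (Theorem 4.2). Nothing is assumed about degrees, weights or growth.

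The upper bound in Theorem 3.2 uses familiar tools: the band matrix argument of [2], and the principle that slow growth makes invertibility independent of $p$ [1, 11, 13]. The closest negative result known to us is Tessera's observation [14] that the Laplacian of a nonamenable group is invertible on $\ell_2$ but not on $\ell_\infty$. That obstruction disappears once functions are required to vanish on a set of bounded fill distance, by (1.1) and (1.3) below. Our lower bounds therefore need different constructions.

The rest of this section fixes notation. Section 2 introduces the new kernels and derives a zeros lemma. Section 3 treats polyharmonic Lagrange functions. Section 4 concerns local bases and includes a quantitative form of the conjecture of [15]. Examples and open questions are in Sections 5 and 6.

### 1.1 Setting

Let $\mathcal G$ be a finite connected graph without loops, with vertex set $\mathcal V$, $N=|\mathcal V|\ge2$, and positive symmetric edge weights $w$. Put
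$$d(v)=\sum_yw(v,y),\qquad P(v,y)=\frac{w(v,y)}{d(v)},\qquad L=I-P.$$
Inner products and $\ell_p$ norms are taken with respect to the measure $\operatorname{vol}A=\sum_{v\in A}d(v)$. Then $P$ is self-adjoint and is a contraction on each $\ell_p$. The smallest positive eigenvalue of $L$ is $\lambda_1$. The distance $\rho$ counts edges, $B(v,r)$ is the closed ball, and $\delta_v$ is the indicator of $v$.

We write $\mathcal G\in\mathcal B(M,\kappa)$ if every vertex has at most $M$ neighbors, where $M\ge2$, and the ratio of any two edge weights is at most $\kappa$. Scaling all weights changes nothing, so we may then assume $1\le w\le\kappa$.

Data are given on a nonempty set $X\subsetneq\mathcal V$, and $U=\mathcal V\setminus X$. The fill distance of $X$ is $\max_v\rho(v,X)$. We call $X$ *$q$-separated* if distinct points of $X$ are at distance at least $q$. Functions on $X$ are extended by zero when necessary.

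Suppose $\phi(0)=0$ and $\phi>0$ on $(0,2]$. The minimizer of $\langle u,\phi(L)u\rangle$ with $u=f$ on $X$ is the unique solution of
$$u=f\ \text{ on }X,\qquad \phi(L)u=0\ \text{ on }U.$$
It is a constant plus a combination of the columns of the pseudo-inverse $\phi(L)^\dagger$ indexed by $X$.

For $\phi(\lambda)=\lambda^\alpha$ the kernel is $\Phi_\alpha=(L^\dagger)^\alpha$, and we write $u=\mathcal I_\alpha f=\sum_{x\in X}f(x)\chi(\cdot,x)$. Let $\Lambda_p$ be the norm of $\mathcal I_\alpha:\ell_p(X)\to\ell_p(\mathcal V)$, so that
$$\|f\|_{\ell_p(X)}\le\Big\|\sum_{x\in X}f(x)\chi(\cdot,x)\Big\|_p\le\Lambda_p\|f\|_{\ell_p(X)}.$$
The Lebesgue constant is $\Lambda_\infty=\max_v\sum_x|\chi(v,x)|$.

The symmetric normalization of $L$ used in [15] multiplies $\chi(v,x)$ by $(d(v)/d(x))^{1/2}$. On $\mathcal B(M,\kappa)$ this affects only constants.

### 1.2 Background: Harmonic interpolation

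Let $G=\sum_{n\ge0}(1_UP1_U)^n1_U$. Then $Gg=0$ on $X$ and $LGg=g$ on $U$. The *hitting time* $\tau=\|G1\|_\infty\ge1$ is the largest expected number of steps that the random walk needs to reach $X$. Since $G$ is nonnegative and self-adjoint,
$$\|G\|_{p}\le\tau,\qquad1\le p\le\infty.\tag{1.1}$$
The case $p=2$ and Jensen's inequality give
$$\langle u,L^\alpha u\rangle\ge\tau^{-\alpha}\|u\|_2^2\qquad\text{if }u|_X=0,\ \alpha\ge1.\tag{1.2}$$
Suppose $\mathcal G\in\mathcal B(M,\kappa)$ and the fill distance is at most $h$. From any vertex, the walk reaches $X$ within $h$ steps with probability at least $(M\kappa)^{-h}$. Hence
$$\tau\le h(M\kappa)^h.\tag{1.3}$$

The harmonic interpolant is $Hf=f+GPf$. The maximum principle gives $\|H\|_\infty=1$, and (1.1) gives $\|H\|_1\le1+\tau$. Thus $\|H\|_p\le(1+\tau)^{1/p}$.

For $0<\alpha\le1$, the binomial series shows that $I-L^\alpha$ is an irreducible stochastic matrix. In this range $\|L^\alpha\|_p\le2$, and $\Lambda_\infty=1$ for every graph and every $X$.

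## 2 Conditionally positive definite basis functions

We look for an energy that is a small perturbation of $L$ in every $\ell_p$, but whose symbol vanishes to high order at zero.

**Definition 2.1.** Let $t\ge\tau$, $t_j=6^jt$ and $m\in\{1,2,\dots\}\cup\{\infty\}$. The *tempered spline* $\mathcal J_mf=\sum_{x\in X}f(x)\psi(\cdot,x)$ is the interpolant associated with
$$\phi_m(\lambda)=\lambda\prod_{1\le j<m}\frac{t_j\lambda}{1+t_j\lambda}.$$
Its kernel is $L^\dagger\prod_{1\le j<m}(I+t_j^{-1}L^\dagger)$, a positive combination of the $\Phi_k$ with integer $k\le m$.

Products of this form occur in iterated Tikhonov regularization [9]. The Neumann series used below is in the spirit of iterative reconstruction from irregular samples [3].

### 2.1 Stability and approximation on arbitrary graphs

**Theorem 2.2.** *For every $\mathcal G$, $X$, $t\ge\tau$, $m$ and $1\le p\le\infty$,*
$$\|\mathcal J_mf\|_p\le2(1+\tau)^{1/p}\|f\|_{\ell_p(X)}.$$
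*In particular, the Lebesgue constant is at most $2$. For every $f:\mathcal V\to\mathbb R$ and every integer $1\le k\le m$,*
$$\|f-\mathcal J_mf\|_p\le5\cdot6^{k(k-1)/2}\,t^k\,\|L^kf\|_p.$$

*Proof.* The resolvent
$$R_j=(I+t_jL)^{-1}=\sum_{n\ge0}\frac{t_j^n}{(1+t_j)^{n+1}}P^n$$
is a contraction on $\ell_p$, and $I-R_j=t_jLR_j$. Put $\Pi_j=\prod_{1\le i\le j}(I-R_i)$. Then $L\Pi_j=L\Pi_{j-1}-t_j^{-1}\Pi_j$, so
$$\phi_m(L)=L-E,\qquad E=\sum_{1\le j<m}t_j^{-1}\Pi_j,\qquad\|E\|_p\le\sum_{j\ge1}\frac{2^j}{6^jt}=\frac1{2t}.$$
By (1.1), $\|GE\|_p\le1/2$. The function $u=\mathcal J_mf$ satisfies $Lu=Eu$ on $U$, which means $u=Hf+GEu$. Therefore
$$\mathcal J_m=\sum_{i\ge0}(GE)^iH,\tag{2.1}$$
and the first estimate follows.

The error $e=f-\mathcal J_mf$ vanishes on $X$ and satisfies $(L-E)e=\phi_m(L)f$ on $U$. Hence $e=GEe+G\phi_m(L)f$, and $\|e\|_p\le2t\|\phi_m(L)f\|_p$. We factor
$$\phi_m(L)=\Big(\prod_{k\le j<m}(I-R_j)\Big)\Big(\prod_{1\le j<k}t_jR_j\Big)L^k.$$
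The second product has norm at most $6^{k(k-1)/2}t^{k-1}$.

For the first, let $Q_n=\prod_{j=k}^n(I-R_j)$. If $n>k$, then $R_n(I-R_k)=6^{k-n}(I-R_n)R_k$. Consequently
$$\|Q_n-Q_{n-1}\|_p=\|R_nQ_{n-1}\|_p\le6^{k-n}2^{n-k}=3^{k-n}.$$
Since $\|Q_k\|_p\le2$, all these products have norm at most $5/2$. ∎

For $m=\infty$, a single interpolant achieves all orders. Applying the theorem to a function that vanishes on $X$, and using $\|L^{k-\alpha}\|_p\le2$, gives a zeros lemma.

**Corollary 2.3.** *If $u|_X=0$, $\alpha>0$ and $k=\lceil\alpha\rceil$, then $\|u\|_p\le10\cdot6^{k(k-1)/2}\tau^k\|L^\alpha u\|_p$ for $1\le p\le\infty$.*

## 3 Polyharmonic Lagrange functions

In Corollary 2.3, the norm of $L^\alpha u$ is taken over all vertices. Stability of $\mathcal I_\alpha$ would allow us to take it over $U$ alone. All of our lower bounds rest on this observation.

**Lemma 3.1.** *Let $\alpha\ge1$ and $1/p+1/p'=1$. There is a constant $C$, depending only on $\alpha$ and an upper bound for $\tau$, such that $\Lambda_{p'}\le C\Lambda_p$ and*
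$$\|u\|_p\le C\Lambda_p\|L^\alpha u\|_{\ell_p(U)}\qquad\text{whenever }u|_X=0.$$

*Proof.* The map $Zf=L^\alpha\mathcal I_\alpha f$ takes values in functions supported on $X$. It is self-adjoint, because $\langle Zf,g\rangle=\langle L^\alpha\mathcal I_\alpha f,\mathcal I_\alpha g\rangle$. Thus $\|Z\|_{p'}=\|Z\|_p\le C\Lambda_p$. Corollary 2.3 gives
$$\|\mathcal I_\alpha f-f\|_{p'}\le C\big(\|Zf\|_{p'}+\|f\|_{p'}\big).$$
Since $\Lambda_p\ge1$, this proves the first claim.

If $u|_X=0$, then $\langle\mathcal I_\alpha f,L^\alpha u\rangle=\langle Zf,u\rangle=0$ for every $f$. Splitting the left side into sums over $X$ and $U$ yields $\|L^\alpha u\|_{\ell_p(X)}\le\Lambda_{p'}\|L^\alpha u\|_{\ell_p(U)}$. Now use Corollary 2.3 and the first claim. ∎

### 3.1 Volume growth

For $1\le p\le\infty$ and $\nu>0$, define
$$s=\Big|\frac1p-\frac12\Big|,\qquad\Gamma_\nu=\max_{v\in\mathcal V,\ r\ge0}|B(v,r)|^{s}e^{-\nu r}.$$
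This quantity does not depend on the weights.

**Theorem 3.2.** *Fix $M$ and an integer $\alpha\ge2$.*

*(i) For all $\kappa,h$ there are $C,\nu>0$ such that $\Lambda_p\le C\Gamma_\nu$ whenever $\mathcal G\in\mathcal B(M,\kappa)$ and the fill distance is at most $h$.*

*(ii) For every $\nu>0$ there are $\kappa,h,c>0$ with the following property. Every connected graph of degree at most $M$ has weights of ratio at most $\kappa$, and a set $X$ of fill distance at most $h$, for which $\Lambda_p\ge c\Gamma_\nu$.*

*Proof.* (i) Write $A=L^\alpha$. By (1.2) and (1.3), $\|I-2^{-\alpha}A_{UU}\|_2\le\mu$ for some $\mu=\mu(M,\kappa,h,\alpha)\in(0,1)$. Hence
$$\mathcal I_\alpha f=f-\sum_{k\ge0}2^{-\alpha}(I-2^{-\alpha}A_{UU})^kA_{UX}f.\tag{3.1}$$
The $k$th matrix has $\ell_2$ norm at most $\mu^k$, and its entries vanish beyond distance $r_k=\alpha(k+1)$. By Cauchy–Schwarz, its $\ell_1$ and $\ell_\infty$ norms are at most $C\mu^k\max_v|B(v,r_k)|^{1/2}$. By Riesz–Thorin, its $\ell_p$ norm is at most $C\mu^ke^{\nu r_k}\Gamma_\nu$. Take $e^{\nu\alpha}=\mu^{-1/2}$ and sum.

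(ii) By Lemma 3.1 we may assume $p\ge2$. Put $\Theta=2M(1+\ell\log_2M)$, where the integer $\ell\ge3$ is so large that $4\Theta\le e^{\nu\ell/2}$. Constants below may depend on $M,\alpha,\nu$, but not on the graph.

Let $B(o,r)$ attain $\Gamma_\nu$, and let $S_n$ be the sphere of radius $n\ell$ about $o$. Some $n\le r/\ell$ satisfies $|S_n|\ge|B(o,r)|/((r+1)M^\ell)$. It is therefore enough to obtain
$$\Lambda_p\ge c\,(4\Theta)^{-n}|S_n|^s.\tag{3.2}$$
This is trivial for $n\le1$, so assume $n\ge2$.

*Step 1: a regular subtree.* In a breadth-first spanning tree rooted at $o$, keep the paths from $o$ to $S_n$. Call a vertex of depth $k\ell$ a *joint* of generation $k$. Its *successors* are the remaining joints of generation $k+1$ below it. For $k=n-1,\dots,0$, prune as follows.

* At each joint of generation $k$, keep only a child leading to the most successors.
* Group these joints by the integer part of $\log_2$ of their number of successors. Keep a group with the most successors in total.
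* Trim so that every joint in this group has exactly $b_k$ successors, where $b_k$ is the corresponding power of two. Delete vertices that no longer lie on a path from $o$ to $S_n$.

At stage $k$, all joints of generation $k+1$ have equally many leaves. Each stage therefore keeps at least a fraction $1/\Theta$ of the leaves, and
$$b_0\cdots b_{n-1}\ge\Theta^{-n}|S_n|,\qquad1\le b_k\le M^\ell.$$
For a joint $x$ of generation $k<n$, the vertices strictly between $x$ and its successors form a tree $B_x$ with at least two vertices. We call it a *block* of generation $k$.

*Step 2: weights and data sites.* Let $U$ be the union of the blocks. The fill distance is then at most $\ell$. Put $\pi_0=0$ and $\pi_{k+1}=1/(2\sqrt{b_k})$. Tree edges inside blocks get weight $1$. At a joint of generation $k$, the edge to its parent gets weight $\epsilon\pi_k$, and the edge to its child gets weight $\epsilon(1-\pi_k)$, when these edges exist. All other edges get weight $\epsilon^2$.

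As $\epsilon\to0$, we have $L=L_0+O(\epsilon)$ entrywise. On each block, $L_0$ is the Laplacian of that block alone. At a joint of generation $k<n$, it subtracts the average over the parent and the child with weights $\pi_k$ and $1-\pi_k$.

For $u$ supported in $U$, let $\mathcal Tu$ record two things for each block $B_x$ of generation at most $n-2$. The first is $L^\alpha u|_{B_x}$ modulo constants. The second is the flux
$$F_x=\frac1\epsilon\sum_{v\in B_x}d(v)L^\alpha u(v)=\sum_{v\in B_x,\ z\notin B_x}\frac{w(v,z)}\epsilon\big(L^{\alpha-1}u(v)-L^{\alpha-1}u(z)\big).$$
If $\mathcal Tu=0$, then $L^\alpha u=0$ on these blocks. The last expression shows that $\mathcal T=\mathcal T_0+O(\epsilon)$ entrywise.

Set $W_0=1$ and $W_{k+1}=4W_k/\sqrt{b_k}$. Measure $u$ and $\mathcal Tu$ in the maximum norm after dividing the entries of generation $k$ by $W_k$. Depth in the tree is distance from $o$ in the graph, so blocks within distance $\alpha$ of each other have comparable $W_k$. Hence $\|\mathcal T-\mathcal T_0\|\le C\epsilon$, uniformly in $n$.

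*Step 3: the limit system.* We construct a bounded right inverse of $\mathcal T_0$. The Laplacian of a block is invertible modulo constants, and only finitely many block shapes occur. The first component can thus be prescribed block by block, with uniform bounds. It remains to prescribe the fluxes by adding a function with a constant value $u_x$ on each $B_x$.

For such a function, put $y_o=u_o$. If $x'$ is a successor of $x$ and has generation $k+1\le n-1$, put
$$y_{x'}=\pi_{k+1}u_x+(1-\pi_{k+1})u_{x'}.$$
For every $j\ge1$, the function $L_0^ju$ is zero on the blocks and equals $-y_x$ at each of these joints $x$. Since $\alpha\ge2$, the limiting flux is
$$F_x=(1-\pi_k)y_x+\pi_{k+1}\sum_{x'}y_{x'}.$$
Given $|F_x|\le W_k$ and $|u_o|\le1$, solve outward, giving all $b_k$ successors the same value $y_{x'}$. If $|y_x|\le W_k$ and $|u_x|\le3W_k$, then
$$|y_{x'}|\le\frac{2W_k}{b_k\pi_{k+1}}=W_{k+1},\qquad|u_{x'}|\le2W_{k+1}+\frac{3W_k}{\sqrt{b_k}}\le3W_{k+1}.$$
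Taking $u_o=0$ gives a bounded right inverse $\mathcal R$. Taking $u_o=1$ and $F=0$ gives a null vector $u^0$ of norm at most $3$.

*Step 4: conclusion.* Fix $\epsilon$ small, independently of $n$, and let
$$u=\big(I+\mathcal R(\mathcal T-\mathcal T_0)\big)^{-1}u^0.$$
Then $\mathcal Tu=0$, the weighted norm of $u$ is at most $4$, and $u\ge1/2$ on $B_o$. On $U$, the function $L^\alpha u$ is supported in the $N_*=b_0\cdots b_{n-2}$ blocks of the last generation. Therefore
$$\|L^\alpha u\|_{\ell_p(U)}\le CW_{n-1}N_*^{1/p}\le C4^nN_*^{-s}.$$
Lemma 3.1 now gives (3.2). ∎

**Corollary 3.3.** *Let $\mathcal F$ be a family of connected graphs of degree at most $M$. Let $\alpha\ge2$ be an integer and $p\ne2$. The following are equivalent.*

*(a) $\sup_{\mathcal G\in\mathcal F}\max_v|B(v,r)|=e^{o(r)}$ as $r\to\infty$.*

*(b) For all $\kappa$ and $h$, the constants $\Lambda_p$ are bounded over the graphs of $\mathcal F$, all weights of ratio at most $\kappa$, and all data sets of fill distance at most $h$.*

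*Proof.* Each statement is equivalent to boundedness of $\Gamma_\nu$ on $\mathcal F$ for every $\nu>0$. ∎

### 3.2 Expanders

The previous construction chose the weights. On an expander we can keep the given weights and treat fractional powers as well.

**Theorem 3.4.** *Let $\alpha>1$ be real and $\lambda>0$. There are $h,c,\gamma>0$, depending only on $M,\kappa,\lambda,\alpha$, such that every $\mathcal G\in\mathcal B(M,\kappa)$ with $\lambda_1\ge\lambda$ has a set $X$ of fill distance at most $h$ for which*
$$\Lambda_\infty\ge cN^\gamma.$$

The idea is as follows. The first $T$ terms of the series for $L^{-\alpha}$ multiply the mass of an indicator function by about $T^\alpha$, and spread it over only $O(T)$ dyadic level sets. One level set therefore gains a factor of order $T^{\alpha-1}$. Penalizing the function there creates a new source, and the gain can be repeated.

*Proof.* We may assume $\lambda\le1$. Put
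$$Q=I-L/2,\qquad\theta=1-\lambda/2,\qquad a=\frac1{2M\kappa},\qquad\bar Q=\frac1T\sum_{n=T}^{2T-1}Q^n.$$
The nonzero entries of $Q$ are at least $a$, and $Q$ has $\ell_2$ norm at most $\theta$ on functions of mean zero. Fix an integer $C_1\ge2$ with $\theta^{C_1}\le a^2/2$, and let $r=C_1T$.

We will choose $\delta\in(0,1)$ small and then $T$ large. In Steps 1–4, the constants $c,C$ do not depend on $\delta$ or $T$. Since $\Lambda_\infty\ge1$, we may assume that $N$ is large in terms of all these parameters.

Lemma A.1 provides a set $X_0$ of fill distance at most $h=h(M,\kappa,T,r)$ and a nonempty set $S$ such that
$$\rho(S,X_0)>r,\qquad\bar Q1_S\ge\tfrac12\ \text{ on }S.$$
Note that $\operatorname{vol}X_0\ge N/M^{h+1}$.

Fix $o\in S$. For a function $\omega\ge0$ supported in $S$, let $K_\omega f$ be the solution of
$$u=0\ \text{ on }X_0,\qquad(L^\alpha+\omega)u=f\ \text{ off }X_0,$$
and put $u_\omega=K_\omega\delta_o$. Call $(\omega,A,\eta)$ *admissible* if

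* $A$ is a nonempty subset of $S$ on which $u_\omega$ has one sign and $|u_\omega|\ge\eta>0$;
* $\operatorname{vol}(\operatorname{supp}\omega)\le\delta^2\operatorname{vol}A$.

The triple $(0,\{o\},2^{-\alpha})$ is admissible, since $\|L^\alpha\|_2\le2^\alpha$. We claim that an admissible triple with $\operatorname{vol}A\le\sqrt N$ can be replaced by another whose set $A'$ and level $\eta'$ satisfy
$$\eta'\operatorname{vol}A'\ge2\eta\operatorname{vol}A,\qquad\operatorname{vol}A'\le Ta^{-2T}\operatorname{vol}A.\tag{3.3}$$

*Step 1: a new source.* Let $\omega'=\omega+\delta\eta|u_\omega|^{-1}1_A$ and $g=K_{\omega'}1_A$. Then
$$u_\omega-u_{\omega'}=\pm\delta\eta g.\tag{3.4}$$
Write $g=g_0+\bar g$, where $\bar g$ is the mean. Since $g$ vanishes on $X_0$, we have $|\bar g|\le\|g_0\|_2(\operatorname{vol}X_0)^{-1/2}$, and so $\|g\|_{\ell_2(A)}\le2\|g_0\|_2$. Thus
$$\lambda^\alpha\|g_0\|_2^2\le\langle g,L^\alpha g\rangle\le\langle g,1_A\rangle\le2\|g_0\|_2(\operatorname{vol}A)^{1/2}.$$
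It follows that $\|g_0\|_2$, $\|g\|_{\ell_2(A)}$ and $\|L^\alpha g\|_2$ are at most $C(\operatorname{vol}A)^{1/2}$. Also $|\bar g|\le CM^{h/2}N^{-1/4}$.

Off $X_0$ we have $L^\alpha g=1_A+e$, where $e=-\omega'g$. On $\operatorname{supp}\omega$, apply Cauchy–Schwarz to $e=L^\alpha g-1_A$. Elsewhere use $|e|\le\delta|g|1_A$. This gives
$$\|e\|_1\le C\delta\operatorname{vol}A.\tag{3.5}$$

*Step 2: a level set.* We have $\langle\bar Q1_A,1_S\rangle=\langle1_A,\bar Q1_S\rangle\ge\frac12\operatorname{vol}A$. The nonzero values of $\bar Q1_A$ lie in $[a^{2T}/T,1]$, which is covered by $CT$ dyadic intervals. For some $\xi\ge a^{2T}/T$, the set $F=\{v\in S:\xi\le\bar Q1_A(v)<2\xi\}$ therefore satisfies
$$cT^{-1}\operatorname{vol}A\le\xi\operatorname{vol}F\le\operatorname{vol}A.\tag{3.6}$$
For large $N$, we also have $\xi(\operatorname{vol}F)^{1/2}\le\|\bar Q1_A\|_2\le2\theta^T(\operatorname{vol}A)^{1/2}$. Combining the two,
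$$\operatorname{vol}F\ge cT^{-2}\theta^{-2T}\operatorname{vol}A.\tag{3.7}$$

*Step 3: $g$ is large on half of $F$.* Expand $(1-z)^{-\alpha}=\sum c_nz^n$, where $c_n\asymp(n+1)^{\alpha-1}$. Then $2^\alpha g_0=\sum c_nQ^nL^\alpha g$. Because $\rho(S,X_0)>r$, on $S$ we have
$$2^\alpha g=\sum_{n\le r}c_nQ^n1_A+\sum_{n\le r}c_nQ^ne+\sum_{n>r}c_nQ^nL^\alpha g+2^\alpha\bar g.\tag{3.8}$$
On $F$, the first term is at least $\zeta:=cT^\alpha\xi$.

The second term is at most $CT^{\alpha-1}y$ in absolute value, where $y=\sum_{n\le r}Q^n|e|$. Telescoping gives $Ly\le2|e|$. For $\sigma>0$, the function $y_\sigma=\min(y,\sigma)$ is supported within distance $r$ of $\operatorname{supp}\omega'$. For large $N$, this set has at most half of the total volume. The spectral gap and an edgewise comparison give
$$\frac\lambda2\|y_\sigma\|_2^2\le\langle y_\sigma,Ly_\sigma\rangle\le\langle y_\sigma,Ly\rangle\le2\sigma\|e\|_1.$$
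Hence $\operatorname{vol}\{y\ge\sigma\}\le4\|e\|_1/(\lambda\sigma)$. By (3.5) and (3.6), the second term of (3.8) exceeds $\zeta/4$ in absolute value on a set of volume at most
$$\frac{C\delta\operatorname{vol}A}{T\xi}\le C\delta\operatorname{vol}F.$$
Fix $\delta$ so that this is at most $\frac14\operatorname{vol}F$.

The third term has $\ell_2$ norm at most $C\theta^{r/2}(\operatorname{vol}A)^{1/2}$. By Chebyshev's inequality and (3.6), it exceeds $\zeta/4$ in absolute value on a set of volume at most
$$C\theta^ra^{-2T}\operatorname{vol}F\le C2^{-T}\operatorname{vol}F.$$
This is at most $\frac14\operatorname{vol}F$ for large $T$. The last term is at most $\zeta/4$ in absolute value for large $N$. We conclude that $g\ge2^{-\alpha-2}\zeta$ on a subset of $F$ with at least half its volume.

*Step 4: the new triple.* By (3.4), at each point of this subset one of $|u_\omega|$, $|u_{\omega'}|$ is at least $\eta'=2^{-\alpha-3}\delta\eta\zeta$. Choosing the best of the two functions and two signs gives $A'\subset F$ with $\operatorname{vol}A'\ge\frac18\operatorname{vol}F$. By (3.6),
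$$\eta'\operatorname{vol}A'\ge c\,\delta\,T^{\alpha-1}\eta\operatorname{vol}A.$$
Since $\alpha>1$, a large $T$ gives the first inequality of (3.3). The second follows from (3.6). Both potentials have support of volume at most $2\operatorname{vol}A$. By (3.7), this is at most $\delta^2\operatorname{vol}A'$ for large $T$. The claim is proved.

*Step 5: from a potential to data sites.* With $\delta$ and $T$ fixed, (3.3) can be applied at least $c\log N$ times. We obtain $\omega$ with $\|u_\omega\|_1\ge cN^\gamma$.

Let a single value $\omega(v)=\sigma$ vary, and let $K$ be the inverse matrix at $\sigma=0$. The Sherman–Morrison formula gives
$$u_\omega=K(\cdot,o)-\frac{\sigma}{1+\sigma K(v,v)}K(v,o)K(\cdot,v).$$
As $\sigma$ runs over $[0,\infty]$, this traces a line segment. The endpoint $\sigma=\infty$ replaces the equation at $v$ by the constraint $u(v)=0$. By convexity, we can move each value of $\omega$ in turn to $0$ or $\infty$ without decreasing the $\ell_1$ norm.

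The result is a set $X\supset X_0$ and a function $u$ with $u|_X=0$, $L^\alpha u=\delta_o$ on $U$, and $\|u\|_1\ge cN^\gamma$. Lemma 3.1 and (1.3) give $\Lambda_\infty\ge c\Lambda_1\ge cN^\gamma$. ∎

By Section 1.2, the condition $\alpha>1$ cannot be weakened.

### 3.3 Separated data on regular graphs

One might hope to avoid the sets of Theorem 3.4 by using quasi-uniform data. For $\alpha=2$ this hope fails on regular graphs of large girth. The reason is that the infinite tree carries a decaying spline with zero data.

**Lemma 3.5.** *For each integer $b\ge2$ there is $q=q(b)$ with the following property. Let $X$ be a $q$-separated subset of the unweighted $(b+1)$-regular tree, with fill distance at most $h$, and let $o\in X$. There is a function $u$ with $u|_X=0$ and $L^2u=0$ off $X$, such that*
$$|u(v)|\le Ce^{-\gamma\rho(o,v)},\qquad\max_{B(o,2)}|u|\ge c.$$
*Here $C,c,\gamma>0$ depend only on $b$ and $h$.*

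*Proof.* Root the tree at $o$, and let $T_v$ consist of $v$ and its descendants. If no point of a set $Y\subset T_v$ lies below another, then following a uniformly random downward path shows that
$$\sum_{y\in Y}b^{-\rho(v,y)}\le2.\tag{3.9}$$
Put $\beta=(b^2+1)/(b^2-1)\in(1,2)$ and $\Phi(v,y)=(\rho(v,y)+\beta)b^{-\rho(v,y)}$. This is a decreasing function of the distance. A direct computation gives
$$L\Phi(\cdot,y)=\frac{b-1}{b+1}\,b^{-\rho(\cdot,y)},\qquad L^2\Phi(\cdot,y)=0\ \text{ off }y.$$

*Step 1: approximate Lagrange functions.* We will choose an integer $j\ge1$ and then $q\ge2j+8$. The *gate* $y^*$ of $y\in X\setminus\{o\}$ is its $j$th ancestor. Gates of distinct points are at distance at least $8$. If $y$ lies strictly below $x\in X$, then so does $y^*$.

For each $x\in X$ choose a child $x^+$. Let $Y_x$ be the set of $y\in X\cap T_{x^+}$ such that $\rho(x,y)\le D$ and no gate lies strictly between $x$ and $y^*$. The cutoff $D$ is chosen as follows.

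Every $T_v$ contains a gate within distance $2h$ of $v$. To see this, take a point of $X$ nearest to a descendant $h+j$ levels below $v$. A random downward path therefore meets a gate within its next $2h$ steps with probability at least $b^{-2h}$. So there is $D=D(b,h,j)\ge8$ such that a random path from $x^+$ meets the gate of a point of $Y_x$ with probability at least $1/2$. Equivalently,
$$p_x:=\sum_{y\in Y_x}b^{j-\rho(x,y)}\ge\frac1{2b}.$$
Define
$$u_x=\frac1{p_x}\sum_{y\in Y_x}\frac{b^j}{\rho(x,y)}\Big(\Phi(\cdot,y)-b^{-\rho(x,y)}\Phi(\cdot,x)\Big).$$
Then $L^2u_x=0$ off $X$. Each summand is nonnegative by the triangle inequality, so
$$0\le u_x(v)\le2b\sum_{y\in Y_x}\frac{b^j\Phi(v,y)}{\rho(x,y)}.\tag{3.10}$$
For $v\notin T_{x^+}$ we have $\rho(v,y)=\rho(v,x)+\rho(x,y)$, and hence
$$u_x(v)=b^{-\rho(v,x)},\qquad Lu_x(v)=0.\tag{3.11}$$
In particular, $u_x(x)=1$.

*Step 2: diagonal dominance.* Let $g(v)$ count the gates on the path from $o$ to $v$, and put
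$$W(v)=2^{-g(v)-\rho(o,v)/D},\qquad\Sigma(v)=\sum_{x\in X\setminus\{v\}}u_x(v)\frac{W(x)}{W(v)}.$$
Fix $v$, and let $a_i$ be its $i$th ancestor, with $a_0=v$. The path from $a_i$ to $v$ contains at most $1+i/8$ gates, so $W(a_i)\le2b^{i/4}W(v)$.

Suppose $y\in Y_x$ and $a_i$ lies on the path from $x$ to $y^*$. The same count gives $W(x)\le4b^{i/4}W(v)$. Moreover, $x$ is the last point of $X$ on the path from $o$ to $a_i$, since a later one would have its gate strictly between $x$ and $y^*$. So $i$ determines $x$.

We split $\Sigma(v)$ into four parts, with constants $C$ depending only on $b$. First suppose that $x$ is not an ancestor of $v$, and let $a_i$ be their last common ancestor. We use (3.11).

(a) If $x^*$ is strictly below $a_i$, group the points $x$ by $k=g(x^*)-g(a_i)\ge1$. In each group, $W(x)\le2^{-k}W(a_i)$, and (3.9) applies to the gates. The total for this $i$ is at most $Cb^{-j}b^{-3i/4}$.

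(b) Otherwise $\rho(a_i,x)\le j$. There is at most one such $x$, and it contributes at most $Cb^{-3i/4}$. When $v\in X$, this requires $i\ge q-j$.

Now suppose that $x$ is a strict ancestor of $v$. We use (3.10) and sum over the pairs $(x,y)$ with $y\in Y_x$.

(c) If $y^*=a_i$ for some $i$, then $i$ determines the pair. Since $|\rho(v,y)-i|\le j$ and $\rho(x,y)\ge q$, it contributes at most $Cq^{-1}b^{2j}(i+j+2)b^{-3i/4}$.

(d) Otherwise the last common ancestor $a_i$ of $v$ and $y$ is strictly above $y^*$. Then
$$\frac{\Phi(v,y)}{\rho(x,y)}\le(i+3)b^{-i-\rho(a_i,y)}.$$
By (3.9), the total for this $i$ is at most $C(i+3)b^{-3i/4}$. When $v\in X$, this requires $i>j$, since otherwise $v^*$ would lie strictly between $x$ and $y^*$.

Sum over $i$. For $v\in X$, parts (a) and (d) are small when $j$ is large. Parts (b) and (c) are then small when $q$ is large. Thus there are $j$ and $q$, depending only on $b$, for which
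$$\Sigma\le\tfrac12\ \text{ on }X,\qquad\Sigma\le C\ \text{ everywhere}.\tag{3.12}$$

*Step 3: the null spline.* Let $u_o'$ be defined like $u_o$, but with a different child $o'$ of $o$. The estimate (3.12) holds for this choice too, so $u_o'\le CW$.

By (3.12), the matrix $(u_x(z))_{z,x\in X}$ is within $1/2$ of the identity on the space with norm $\sup_x|\eta_x|/W(x)$. Hence there are coefficients $|\eta_x|\le CW(x)$ such that
$$u=u_o'-\sum_{x\in X}\eta_xu_x$$
vanishes on $X$. The series converges absolutely, $L^2u=0$ off $X$, and $|u(v)|\le CW(v)\le C2^{-\rho(o,v)/D}$.

Finally, $o'$ lies in none of the trees $T_{x^+}$. By (3.11) and the formula for $L\Phi$,
$$Lu(o')=Lu_o'(o')\ge\frac{b-1}{b+1}\cdot\frac{b-b^{-1}}D\ge\frac1{2D}.$$
So $|u|\ge1/(4D)$ somewhere in $B(o,2)$. ∎

**Theorem 3.6.** *Let $b\ge2$, and let $\mathcal G$ be an unweighted $(b+1)$-regular graph in which some ball of radius $R$ induces a tree. For $\alpha=2$, every $q(b)$-separated set $X$ of fill distance at most $h$ satisfies*
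$$\Lambda_\infty\ge ce^{\gamma R},$$
*where $c,\gamma>0$ depend only on $b$ and $h$.*

*Proof.* We may assume that $R$ is large. After decreasing $R$ by $h$, we may also assume that the center is a point $o\in X$. Identify $B(o,R)$ with a ball in the regular tree. Extend $X\cap B(o,R)$ by a maximal collection of tree vertices outside the ball that keeps the set $q(b)$-separated. The extended set has fill distance at most $h+q(b)$.

Take $u$ from Lemma 3.5, and regard $\tilde u=u1_{B(o,R-2)}$ as a function on $\mathcal G$. It vanishes on $X$, and
$$\|\tilde u\|_\infty\ge c,\qquad\|L^2\tilde u\|_{\ell_\infty(U)}\le Ce^{-\gamma R}.$$
Apply Lemma 3.1. ∎

## 4 Local Lagrange functions

In [15], the local Lagrange function $\bar\chi(\cdot,x)$ is the polyharmonic Lagrange function for the smaller data set $X\cap B(x,K)$. Conjecture 4.2 of that paper asserts that it is close to $\chi(\cdot,x)$ for fairly small $K$. This holds with $K=O(\log(N/\epsilon))$ for accuracy $\epsilon$, in analogy with the result on the sphere [4].

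**Proposition 4.1.** *Let $\mathcal G\in\mathcal B(M,\kappa)$, let $\alpha\ge1$ be an integer, and let the fill distance be at most $h$. There are $C,\nu>0$, depending only on $M,\kappa,h,\alpha$, such that*
$$\|\chi(\cdot,x)-\bar\chi(\cdot,x)\|_\infty\le CN^{2\alpha}e^{-\nu K}.$$

*Proof.* Let $g$ be the part of $L^\alpha\chi(\cdot,x)$ outside $B(x,K)$. The expansion (3.1), which also holds for $\alpha=1$, gives $\|g\|_2\le Ce^{-\nu K}$. The difference $u=\chi(\cdot,x)-\bar\chi(\cdot,x)$ vanishes on $X\cap B(x,K)$, so $\langle u,L^\alpha u\rangle=\langle u,g\rangle$.

Since $u(x)=0$, summing along paths from $x$ gives $\|u\|_2^2\le M\kappa N^2\langle u,Lu\rangle$. By Jensen's inequality, $\|u\|_2^2\le(M\kappa N^2)^\alpha\|u\|_2\|g\|_2$. Finally, $\|u\|_\infty\le\|u\|_2$. ∎

For computation one wants to approximate the whole interpolation operator, with a radius independent of $N$. For the polyharmonic splines of Theorem 3.4 this is impossible. Suppose a matrix vanishing beyond distance $K$ is within $1$ of $\mathcal I_\alpha$ in the $\ell_\infty$ operator norm. Since $\Lambda_2\le C$ by (1.2), Cauchy–Schwarz gives $\Lambda_\infty\le1+CM^{K/2}$. This forces $K\ge c\log N$ for large $N$.

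Tempered splines have no such obstruction. Let $\Omega=B(x,K)$, and let $L_\Omega$ be the corresponding principal submatrix of $L$. Following the construction in [5], let $\bar\psi(\cdot,x)$ minimize $\langle u,\phi_m(L_\Omega)u\rangle$ among functions on $\Omega$ that equal $\delta_x$ on $X\cap\Omega$. Extend it by zero.

**Theorem 4.2.** *Let $m<\infty$, $t\ge\tau$ and $\sigma=1/(6^mt)$. For every $\mathcal G$, $X$, $K$ and $v$,*
$$\sum_{x\in X,\ \rho(v,x)>K}|\psi(v,x)|\le4(1+\sigma)^{-K},\qquad\sum_{x\in X}|\psi(v,x)-\bar\psi(v,x)|\le8(1+\sigma)^{-K}.$$
*In particular, the second sum is at most $\epsilon$ when $K\ge(6^mt+1)\log(8/\epsilon)$.*

*Proof.* Insert the series for $G$, $H$ and $R_j$ into (2.1). This writes $\mathcal J_m$ as a sum of scalar multiples of products of $P$ and $1_U$. Let $J_n$ collect the terms with exactly $n$ factors $P$. Let $\hat J_n$ be the same sum with all coefficients replaced by their absolute values.

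Put $z=1+\sigma$. Then
$$\sum_nz^n\hat J_n=\sum_{i\ge0}\big(G(z)\hat E(z)\big)^iH(z),\qquad\hat E(z)=\sum_{1\le j<m}t_j^{-1}\prod_{1\le i\le j}\big(I+R_i(z)\big),$$
where $G(z)$, $H(z)$ and $R_i(z)$ are obtained by replacing $P$ with $zP$. We estimate these in the $\ell_\infty$ operator norm.

For $i<m$ we have $\sigma t_i\le1/6$, so $\|R_i(z)\|=(1-\sigma t_i)^{-1}\le6/5$. Hence
$$\|\hat E(z)\|\le\frac1t\sum_{j\ge1}\Big(\frac{11}{30}\Big)^j=\frac{11}{19t}.$$
The series $G(z)$ converges, because $1_UP1_U$ has spectral radius at most $1-1/\tau$. We have $G(z)=G+\sigma GPG(z)$ and $H(z)=H+\sigma GPH(z)$. Since $\sigma\tau\le1/6$, these give $\|G(z)\|\le6t/5$ and $\|H(z)\|\le6/5$. Therefore
$$\Big\|\sum_nz^n\hat J_n\Big\|\le\frac65\Big(1-\frac{66}{95}\Big)^{-1}<4.$$
This justifies the rearrangement and shows that $\sum_{n>K}\hat J_n$ has row sums at most $4z^{-K}$. Since $J_n(v,x)=0$ for $n<\rho(v,x)$, the first estimate follows.

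The derivation of (2.1) remains valid when $P$ is replaced by $1_\Omega P1_\Omega$, since this only decreases the entries of $G$ and $R_j$. Thus $\bar\psi(\cdot,x)$ has the same expansion with this replacement, and its terms are again dominated by $\hat J_n(\cdot,x)$. A walk of length at most $K$ ending at $x$ stays in $\Omega$, so the terms with $n\le K$ are unchanged. Hence
$$|\psi(v,x)-\bar\psi(v,x)|\le2\sum_{n>K}\hat J_n(v,x),$$
which proves the second estimate. For the last assertion, use $\log(1+\sigma)\ge1/(6^mt+1)$. ∎

## 5 Examples

### 5.1 Cycle graphs

Let $N$ be an even multiple of $n\ge2$, and let $X$ consist of every $n$th vertex of the unweighted cycle. Then $\tau=\lfloor n^2/4\rfloor$. The function $f(v)=\sin(\pi v/n)$ vanishes on $X$ and has eigenvalue $1-\cos(\pi/n)\le\pi^2/(8\tau)$. No method can distinguish $f$ from $-f$ using the data, so on one of them its error is at least $(8\tau/\pi^2)^k\|L^kf\|_p$. The power of the hitting time in Theorem 2.2 therefore cannot be lowered.

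### 5.2 Dense training data

Suppose that each unknown vertex sends at least a fraction $\eta$ of its edge weight to known vertices. Then $\tau\le1/\eta$, whatever the degrees. If no two unknown vertices are adjacent, as in [5] and [15, Proposition 3.4], then $\tau=1$. In that case the kernel $\Phi_1+\frac16\Phi_2$ has Lebesgue constant at most $2$ and error at most $30\|L^2f\|_p$.

### 5.3 Random regular graphs

Fix $b\ge2$ and take a uniformly random $(b+1)$-regular graph. With probability tending to one, the ball of radius $\lfloor\frac13\log_bN\rfloor$ about a given vertex induces a tree. Indeed, exploring it in the pairing model exposes $O(N^{1/3})$ pairs, each of which closes a cycle with probability $O(N^{-2/3})$. The pairing is simple with probability bounded below.

By Theorem 3.6, the biharmonic Lebesgue constant is then at least $cN^{\gamma}$ simultaneously for all $q(b)$-separated sets of fill distance at most $h$. Here $c,\gamma>0$ depend only on $b$ and $h$. This covers every maximal $q$-separated set for any fixed $q\ge q(b)$.

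### 5.4 Graphs of logarithmic diameter

Consider graphs of bounded degree and diameter at most $C_0\log N$, so that $\Gamma_\nu\ge N^{s-C_0\nu}$. Fix an integer $\alpha\ge2$ and $\epsilon>0$. Theorem 3.2 gives weights of bounded ratio and a data set of bounded fill distance with $\Lambda_\infty\ge cN^{1/2-\epsilon}$. The same theorem gives $\Lambda_\infty\le CN^{1/2}$, so the exponent $1/2$ is optimal.

## 6 Discussion

For integer $\alpha\ge2$ and bounded degree, polyharmonic Lagrange bases are stable for all comparable weights and all data sets of bounded fill distance exactly when growth is subexponential. On expanders, stability fails as soon as $\alpha$ leaves the range covered by the maximum principle. Adding lower order kernels, with coefficients set by the hitting time, gives stability, high order and locality on every graph.

The results have limits. The constants in Theorem 3.2(i) depend on the fill distance, and we do not claim uniformity in it. The exponents in Theorems 3.4 and 3.6 are small and have not been optimized. The error of the tempered spline is measured by $\tau$, which can be much larger than $h^2$ for sparse data, as on lattices of dimension at least three.

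It remains open whether Theorem 3.6 holds for powers $\alpha>1$ other than $2$, and whether a similar instability occurs when data sites are chosen independently at a low rate.

## Appendix A. Avoiding a dense set

We use the notation of the proof of Theorem 3.4.

**Lemma A.1.** *Suppose $\theta^T\le1/4$ and $r\ge1$. There are $h$ and $N_0$, depending only on $M,\kappa,T,r$, with the following property. If $N\ge N_0$, there are a set $X_0$ of fill distance at most $h$ and a nonempty set $S$ such that $\rho(S,X_0)>r$ and $\bar Q1_S\ge1/2$ on $S$.*

*Proof.* For a vertex $x$, start with $F=B(x,r)$. As long as some $v\notin F$ has $\bar Q1_F(v)>1/2$, add it to $F$. Each addition increases $\langle1_F,\bar Q1_F\rangle$ by more than $d(v)$. At every stage, therefore,
$$\operatorname{vol}F-\operatorname{vol}B(x,r)\le\langle1_F,\bar Q1_F\rangle\le\Big(\theta^T+\frac{\operatorname{vol}F}{\operatorname{vol}\mathcal V}\Big)\operatorname{vol}F.$$
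While $\operatorname{vol}F\le\frac14\operatorname{vol}\mathcal V$, this gives $\operatorname{vol}F\le2\operatorname{vol}B(x,r)$. One addition increases the volume by at most $M\kappa$, so for large $N$ the bound persists by induction.

The process thus stops at a set $F_x$ of bounded size. Each added vertex is within distance $2T$ of an earlier one, so $F_x\subset B(x,r')$ for some $r'=r'(M,\kappa,T,r)$.

Let $h=2r'+4T$, and let $X_0$ be a maximal $(h+1)$-separated set. Its fill distance is at most $h$. Put $S=\mathcal V\setminus\bigcup_{x\in X_0}F_x$, so that $\rho(S,X_0)>r$. The sets $F_x$ with $x\in X_0$ are disjoint proper subsets with no edges between them, so $S$ is nonempty by connectedness. For $v\in S$, the ball $B(v,2T)$ meets at most one $F_x$, and $\bar Q1_{F_x}(v)\le1/2$ by the stopping rule. Hence $\bar Q1_S(v)\ge1/2$. ∎
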